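\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\PositiveMeasures}{\mathcal{M}^+}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{\bf Modal occupation measures and an exact bang-bang principle for nonlinear switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The modal occupation measures of a switched system describe a switching feedback when they are mutually singular, and chattering when they overlap. This paper asks when the overlap can be removed without any error. For polynomial systems, we show that absolutely continuous modal measures can be replaced by mutually singular ones with the same initial and terminal distributions, the same cost and the same moments up to any prescribed order, under the same state constraints. With two modes, no further assumption is needed. With more modes, we assume some regularity of the sets on which they are active. The statement fails for individual trajectories, and it fails for ${\mathcal C}^\infty$ vector fields. Under the same hypothesis on the modes and a Lie bracket condition on the cost, we also prove that optimal modal measures overlap only on a Lebesgue null set, with no assumption on the value function.
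\end{abstract}

\section{Introduction}

A switched system follows one of finitely many vector fields, called modes, and it is controlled through the choice of the active mode. Building on \cite{Vinter,sicon}, Claeys, Daafouz and Henrion \cite{CDH} attach one \emph{modal occupation measure} to each mode. They obtain a linear programming (LP) problem, which they solve with a hierarchy of linear matrix inequalities (LMI) on moments. A feasible point of this LP need not come from a switching law. Where two modal measures overlap, the state is asked to follow a mixture of two modes, which a switched system can only imitate by switching infinitely fast. As in \cite{CDH}, we call this \emph{chattering}. Two families of results relate such solutions to genuine ones.

The first family is \emph{approximate}. Switched trajectories are dense among relaxed ones \cite{Bengea}, and a similar relaxation theorem holds for evolving probability measures \cite{Bonnet}. These results apply to nonlinear systems, but in general the approximation misses the terminal condition and changes the cost.

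The second family is \emph{exact}. For systems which are linear in the state, Lyapunov's convexity theorem yields the bang-bang principle: whatever a relaxed control reaches, an extreme control reaches as well \cite{Neustadt}. This is already false for bilinear systems \cite{Sussmann}. Under a rank condition it survives for interior points of the attainable set \cite{Krener}, but optimal arcs typically end on the boundary once the cost is counted as a state. Exact results are also available when the initial state is random. Randomization can be eliminated from statistical decisions \cite{DWW} and from discrete-time Markov decision processes \cite{Feinberg} with atomless laws. What these theorems preserve is a finite list of criteria.

The LP of \cite{CDH} accepts a distributed initial state, see \S5.1 there, and this suggests a question. A population of trajectories has a freedom that a single trajectory lacks, since its members may exchange their destinations. \emph{Is this enough to remove chattering exactly, for a nonlinear system, while keeping the whole terminal distribution?} Lyapunov's theorem does not apply, because the Liouville equation imposes infinitely many constraints. The results on steering densities that we know of use controls in a convex set, see, e.g., \cite{AgrachevLee,Elamvazhuthi,Raginsky}, and do not address this point.

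In this paper, we give a positive answer for polynomial systems. The overlap that is absolutely continuous in time and space can be removed, even when \emph{no} trajectory of the population can reach its own endpoint without chattering.

\subsection*{Organization of the paper}

The LP and our assumptions are stated in \S\ref{sec:LP}. In \S\ref{sec:closing} we show how to close certain loops exactly by switched trajectories. These loops are used in \S\ref{sec:rerouting} to reroute the mass of the modal measures locally. The two main theorems follow in \S\ref{sec:main}. Extensions and open cases are collected in \S\ref{sec:extensions}, and the examples of \S\ref{sec:examples} show why the main hypotheses are needed.

\subsection*{Contributions}

Theorem~\ref{th:bangbang} is an exact bang-bang principle. Any feasible point of the LP can be replaced by one whose absolutely continuous parts are mutually singular and whose singular parts are no larger. The boundary distributions, the cost and all the variables of a given LMI relaxation are unchanged. Theorem~\ref{th:optimal} states that optimal solutions chatter only on a Lebesgue null set, provided that a bracket condition on the cost holds. Both theorems are unconditional on the measures for two modes, and hence cover single-input control-affine systems with a bounded input. For three or more modes we need a tameness assumption, which holds for instance for densities that are continuous almost everywhere. We do not know whether it can be dropped. To our knowledge both results are new, even for smooth densities in the case of Theorem~\ref{th:bangbang}.

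Three ideas are borrowed. Rerouting mass along cycles is the classical proof of cyclical monotonicity in optimal transport \cite{Gangbo}. The cycles are found with Krener's theorem \cite{Krener} and a Lie saturation argument \cite{Jurdjevic}. The final iteration follows the pattern of convex integration, see \cite{Crippa} for the continuity equation. What is specific here is a random cycle which runs backward along the given arcs, runs forward along one common periodic switching signal, and is closed exactly by a link carrying little mass. It requires no regularity of the densities.

\subsection*{Preliminaries}

We write $\PositiveMeasures(K)$ for the finite non-negative Borel measures on $K$, $\langle \varphi,\mu\rangle$ for integration, $\Gamma_\#\mu$ for the image of $\mu$ under a map $\Gamma$, and $I_A$ for the indicator function of $A$. The total variation norm $\|\cdot\|$ of a vector of measures is summed over the components, and $|\cdot|$ is the Euclidean norm. Unless a measure is named, ``almost everywhere'' (a.e.), ``absolutely continuous'' and ``singular'' refer to Lebesgue measure. For $\mu=(\mu_1,\ldots,\mu_m)$, we write the Lebesgue decompositions and their sums as
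\[
\mu_j=\rho_j\,\diff z+\mu_j^s,\qquad \bar\mu=\sum_j\mu_j,\qquad \bar\rho=\sum_j\rho_j .
\]
The simplex with vertices $e_1,\ldots,e_m\in\R^m$ is denoted by $\Delta$, and its face spanned by $e_j$, $j\in J$, by $\Delta_J$. Vector fields act on functions as derivations.

We use Krener's theorem in the following form \cite{Krener}, \cite[Ch.~3]{Jurdjevic}. Suppose that some smooth vector fields and their iterated brackets span the tangent spaces of a manifold of dimension $p$. Then from any point there is a concatenation of $p$ of their flows, with arbitrarily small positive durations, at which the endpoint has rank $p$ as a function of the durations.

\section{Modal linear program}
\label{sec:LP}

\subsection{Problem statement}

Consider the system $\dot x=f_\sigma(t,x)$ with $x\in X\subset\R^n$ and $\sigma\in\{1,\ldots,m\}$, and with Lagrangians $l_j(t,x)$. Let $z=(t,x)$, $K=[0,T]\times X$ and $F_j=(1,f_j)$, so that $F_jv=\frac{\partial v}{\partial t}+\frac{\partial v}{\partial x}\cdot f_j$. The next assumption is in force until \S\ref{sec:extensions}.

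\begin{assumption}
\label{as:data}
The $f_j$ and $l_j$ are polynomials, and $X$ is compact and semi-algebraic. The initial and terminal distributions $\xi_0,\xi_T$ are given probability measures on $X$.
\end{assumption}

In particular the boundary of $K$ is a null set. The modal LP of \cite{CDH} reads
\begin{equation}\label{eq:LP}
\begin{array}{rcll}
p^* & = & \inf\limits_{\mu} & \displaystyle\sum_{j=1}^m\langle l_j,\mu_j\rangle\\
&& \mathrm{s.t.} & \displaystyle\sum_{j=1}^m\langle F_jv,\mu_j\rangle=\langle v(T,\cdot),\xi_T\rangle-\langle v(0,\cdot),\xi_0\rangle\quad\forall v\in{\mathcal C}^1(\R^{n+1}),\\
&&& \mu\in\PositiveMeasures(K)^m .
\end{array}
\end{equation}
The test function $v=t$ gives $\|\mu\|=T$. The variables of the LMI relaxation of order $d$ are the moments $\langle z^\alpha,\mu_j\rangle$ of degree at most $2d$.

\begin{definition}[Duty cycle, pure measures]
The duty cycle of $\mu$ is a Borel version $\bar u:K\to\Delta$ of $\diff\mu/\diff\bar\mu$. We call $\mu$ pure if its components are mutually singular, that is, if $\bar u(z)=e_{\sigma(z)}$ for $\bar\mu$-almost every $z$, for some Borel map $\sigma:K\to\{1,\ldots,m\}$.
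\end{definition}

\begin{lemma}
\label{th:superposition}
If $\mu$ is feasible for \eqref{eq:LP}, there is a probability measure $\Pi$ on the solutions $x:[0,T]\to X$ of $\dot x=\sum_j\bar u_j(t,x)f_j(t,x)$ such that $x(0)$ has law $\xi_0$, $x(T)$ has law $\xi_T$, and
\[
\langle\varphi,\mu_j\rangle=\int\!\!\int_0^T(\varphi\,\bar u_j)(t,x(t))\,\diff t\,\diff\Pi
\]
for all bounded Borel functions $\varphi$.
\end{lemma}

\begin{proof}
Test functions of time alone show that $\bar\mu=\xi_t(\diff x)\diff t$ with probability measures $\xi_t$. These solve the continuity equation with the bounded Borel velocity $\sum_j\bar u_jf_j$ and with boundary values $\xi_0,\xi_T$. The claim is then the superposition principle \cite[Lem.~8.1.2 and Th.~8.2.1]{AGS}.
\end{proof}

A pure feasible $\mu$ therefore describes a population of solutions of the closed-loop equation
\begin{equation}\label{eq:closedloop}
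\dot x=f_{\sigma(t,x)}(t,x).
\end{equation}
They are solutions in the sense of Carath\'eodory, not merely of Filippov, so each follows an ordinary measurable switching signal. This is what we mean when we say that a switching feedback realizes $\mu$. Equation \eqref{eq:closedloop} may have several solutions from one initial state, and $\Pi$ chooses among them.

\subsection{Bundles of relaxed arcs}

We will remove portions of arcs from a population, so we allow arcs to carry time-dependent weights.

\begin{definition}[Bundle]
A weighted arc on a compact interval $I\subset[0,T]$ consists of a measurable control $u:I\to\Delta$, a solution $\gamma(t)=(t,x(t))\in K$ of $\dot\gamma=\sum_ju_jF_j(\gamma)$, and a continuous weight $\omega:I\to[0,\infty)$. A bundle is a family of weighted arcs indexed by $\theta$ in a standard Borel space with a $\sigma$-finite measure $\Pi$, all data being Borel in $(\theta,t)$. It generates $\mu$ if, for all bounded Borel $\varphi$,
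\[
\langle\varphi,\mu_j\rangle=\int\!\!\int_{I}\varphi(\gamma)\,u_j\,\omega\,\diff t\,\diff\Pi(\theta).
\]
\end{definition}

By Lemma~\ref{th:superposition}, every feasible point is generated by a bundle.

\begin{definition}[Tame measures]
An arc is tame if, for each $j$ and almost every $t$ with $u_j(t)=0$, the function $u_j$ vanishes a.e. in a neighborhood of $t$. A vector $\mu$ is tame if it is generated by some bundle of tame arcs.
\end{definition}

An arc is tame as soon as the set of active modes is constant on each of countably many intervals covering almost all of $I$. This includes finite concatenations of bang and singular arcs, as well as Fuller-type accumulations of switches. Sums of tame vectors are tame.

\begin{lemma}
\label{th:tame}
A feasible $\mu$ is tame if all its duty cycles are positive $\bar\mu$-a.e. It is also tame if it is absolutely continuous with densities that are continuous a.e.
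\end{lemma}

\begin{proof}
In the first case, almost all arcs in Lemma~\ref{th:superposition} have $u_j>0$ a.e. In the second case, $\rho_j$ agrees a.e. with its lower semi-continuous envelope. On the interior of $K$, the latter is a countable sum of non-negative continuous functions, each supported in a flow box of $F_j$. By a change of variables, each of these is generated by integral curves of $F_j$, with control $e_j$ and continuous weights.
\end{proof}

\begin{assumption}
\label{as:modes}
Either $m=2$, or $\mu$ is tame.
\end{assumption}

Fix Borel versions of the densities and a Borel null set $\mathcal N$ carrying $\bar\mu^s$. For a set of modes $J$ with $|J|\ge2$, let $Z_J$ be the set of interior points $z\notin\mathcal N$ of $K$ such that $\rho_j(z)>0$ exactly for $j\in J$. We take $\bar u=\rho/\bar\rho$ on these sets. Assumption~\ref{as:modes} is used only through the following fact.

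\begin{lemma}
\label{th:local}
A feasible $\mu$ satisfying Assumption~\ref{as:modes} is generated by a bundle such that, for $\omega\,\diff t\,\diff\Pi$-almost every $(\theta,t)$ with $\gamma(t)\in Z_J$, we have $u\in\Delta_J$ a.e. in a neighborhood of $t$.
\end{lemma}

\begin{proof}
If $m=2$, then $\Delta_J=\Delta$ and any bundle will do. Otherwise take a tame bundle. For $j\notin J$ we have $\mu_j(Z_J)=0$. Hence $u_j(t)=0$ for almost all the pairs in question, and tameness applies.
\end{proof}

\section{Closing loops}
\label{sec:closing}

This section concerns single trajectories. To preserve integrals exactly, we treat them as additional states. Given polynomial maps $h_j:\R^{n+1}\to\R^N$, define the lifted vector fields
\[
G_j(\zeta)=(F_j(z),h_j(z)),\qquad \zeta=(z,c)\in\R^{n+1}\times\R^N .
\]

\begin{definition}[Equivalent measures]
Two vectors $\mu,\mu'$ are $h$-equivalent if $\sum_j\langle h_j,\mu'_j-\mu_j\rangle=0$ and $\sum_j\langle F_jv,\mu_j'-\mu_j\rangle=0$ for all $v\in{\mathcal C}^1(\R^{n+1})$.
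\end{definition}

Fix $J$ with $|J|\ge 2$. Let $\mathcal D(z)$ be the span at $(z,c)$ of the $G_j$, $j\in J$, and of their iterated brackets. It does not depend on $c$. Let $p$ be its largest dimension, and call $z$ \emph{regular} if $\dim\mathcal D(z)=p$. Some minor of order $p$ is a nonzero polynomial, so \emph{the regular points form an open set of full measure}. This is our only use of polynomial data.

Fix a regular point $z_0$ in the interior of $K$, and an integer $q$ such that brackets of length at most $q$ span $\mathcal D(z_0)$. By Frobenius' theorem, there is a chart $V$ around $(z_0,0)$ in which $\mathcal D$ is the tangent space to the \emph{slices} $\R^p\times\{\mathrm{const}\}$. We take $V$ so small that it projects into the interior of $K$.

\subsection{Links}

A \emph{word} is a finite concatenation of flows of the $G_j$, $j\in J$, with positive durations. Write $\zeta\ll\zeta'$ if some word leads from $\zeta$ to $\zeta'$ within $V$, and its endpoint has rank $p$ there as a function of the durations. For fixed $\zeta$, the set of such $\zeta'$ is open in the slice of $\zeta$. The relation $\ll$ is a countable union of continuous images of open sets, so it is $\sigma$-compact, hence Borel.

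\begin{lemma}
\label{th:link}
To each pair $\zeta\ll\zeta'$ one can assign, in a Borel way, a switched trajectory from $\zeta$ to $\zeta'$ in $V$, called its link, whose switching times accumulate at most at its end. If the pair is random and the $z$-component of $\zeta$ has an absolutely continuous law, then the expected occupation measure of the link in $K$ is absolutely continuous.
\end{lemma}

\begin{proof}
Let $\zeta\ll\zeta'$ and $\eta>0$. Apply Krener's theorem to the fields $-G_j$ on the slice, starting from $\zeta'$. We obtain a reversed word whose endpoint map has rank $p$ on an open set of small durations. Its image $W$ is open in the slice. We may assume that $W$ is within distance $\eta$ of $\zeta'$, and that $\zeta\ll\zeta_1$ for all $\zeta_1\in W$. Running the reversed word forward leads from $\zeta_1\in W$ to $\zeta'$. Differentiating this identity with respect to the durations shows that the forward endpoint map has rank $p$ too, so $\zeta_1\ll\zeta'$. Since $W$ is open, some word with rational durations leads from $\zeta$ into $W$.

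Enumerate the words with rational durations. Take the first one that leads within $V$ from $\zeta$ to a point $\zeta_1\ll\zeta'$ with $|\zeta_1-\zeta'|<1$. Repeat from $\zeta_1$ with $\eta=1/2$, and so on. The coordinate $t$ increases at unit speed, so the total duration is finite and the concatenation ends at $\zeta'$. All choices are Borel.

At any time before the end, the $z$-component of the link is the image of its initial value under a rational word followed by the flow of some $F_j$ for a time $\tau$. There are countably many choices of the word and of $j$, and for each $\tau$ these maps are local diffeomorphisms. By Fubini's theorem, the link almost surely spends no time in a given null set.
\end{proof}

\subsection{Signatures}

We now allow signed controls, so as to describe paths that run backward in time. For a bounded measurable $w:[0,\ell]\to\R^J$ and $r>0$, let $\Phi^r_w(\zeta)$ be the value at $\ell$ of the solution of $\dot\zeta=r\sum_jw_jG_j(\zeta)$ starting at $\zeta$. The \emph{signature} of $w$ is
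\[
S(w)=\sum_{k=0}^{2q}\ \sum_{j_1,\ldots,j_k}S_{j_1\cdots j_k}\,e_{j_1}\cdots e_{j_k},\qquad
S_{j_1\cdots j_k}=\int_{s_1<\cdots<s_k}w_{j_1}(s_1)\cdots w_{j_k}(s_k)\,\diff s,
\]
in the tensor algebra of $\R^J$ truncated at degree $2q$. It is the endpoint of $\dot S=Sw$ starting at $1$, and it lies in the free nilpotent Lie group $\G$ of step $2q$, which is generated by the subgroups $\exp(\R e_j)$, see \cite[Ch.~7]{Friz}. Concatenating controls multiplies signatures, and retracing a path inverts its signature. The constant control $a$ on $[0,1]$ has signature $\exp(a)$. On a bounded set of controls on $[0,1]$, the signature is continuous for uniform convergence of the primitives, by induction on $k$. Finally, iterating the integral equation gives, for smooth $\varphi$,
\begin{equation}\label{eq:taylor}
\varphi(\Phi^r_w(\zeta))=\sum_{k=0}^{2q}r^k\sum_{j_1,\ldots,j_k}S_{j_1\cdots j_k}\,(G_{j_1}\cdots G_{j_k}\varphi)(\zeta)+O(r^{2q+1}),
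\end{equation}
uniformly for $\zeta$ in a compact set and $\|w\|_{L^1}$ bounded.

\begin{lemma}
\label{th:closing}
There are a nonempty open set $\mathcal O\subset\G$ and a neighborhood $U$ of $z_0$ with the following property. For each $\Lambda$ there is $r_0>0$ such that
\[
\zeta\ll\Phi^r_w(\zeta)\quad\mbox{whenever}\quad \zeta\in U\times\{0\},\ \ 0<r<r_0,\ \ \|w\|_{L^1}\le\Lambda,\ \ S(w)\in\mathcal O .
\]
\end{lemma}

\begin{proof}
Let $D=\dim\G$. By Krener's theorem in $\G$, there are indices $j_1,\ldots,j_D$ such that
\[
Q(\tau)=\exp(\tau_1e_{j_1})\cdots\exp(\tau_De_{j_D})
\]
is a diffeomorphism on a neighborhood of a closed ball $W_2\subset(0,\infty)^D$. Let $W_1$ be the concentric open ball of half the radius, and put $\mathcal O=Q(W_1)$. Choose $p$ brackets of length at most $q$ and a compact neighborhood $U$ of $z_0$, with $U\times\{0\}\subset V$, on which these brackets form a basis of $\mathcal D$.

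Let $\Psi(\tau)\in\R^p$ be the slice coordinates of the point reached from $\zeta$ by the word $j_1,\ldots,j_D$ with durations $r\tau$. It is a smooth function of $r\tau$ and $\zeta$, and \eqref{eq:taylor} with $S=Q(\tau)$ is its Taylor expansion in $r\tau$. That expansion may therefore be differentiated in $\tau$. Let $B$ be one of the chosen brackets, of length $i$, written in the $e_j$, and let $G_B$ be the same bracket of the $G_j$. For $\tau\in W_2$ there is a uniformly bounded vector $\dot\tau$ with $\diff Q(\tau)\dot\tau=Q(\tau)B$. Since $Q(\tau)B$ equals $B$ plus terms of degree greater than $i$,
\[
\diff\Psi(\tau)\dot\tau=r^i\,G_B(\zeta)+O(r^{i+1}).
\]
Hence, for small $r$, the differential $\diff\Psi(\tau)$ has rank $p$ and a right inverse $Y$ of norm $O(r^{-q})$, uniformly on $W_2$ and $U$.

The second derivatives of $\Psi$ are bounded. For $\tau\in W_1$, the map $y\mapsto\Psi(\tau+Yy)-\Psi(\tau)-y$ thus vanishes at $0$ and has Lipschitz constant at most $1/2$ on a ball of radius $2c_0r^{2q}$, where $c_0>0$ is independent of $r$, $\tau$ and $\zeta$. By the contraction principle, $\Psi(W_2)$ contains the ball of radius $c_0r^{2q}$ around $\Psi(\tau)$.

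Now let $S(w)=Q(\tau)$ with $\tau\in W_1$. For small $r$, the point $\Phi^r_w(\zeta)$ lies in the slice of $\zeta$, and by \eqref{eq:taylor} it is within $O(r^{2q+1})$ of $\Psi(\tau)$. It therefore belongs to $\Psi(W_2)$.
\end{proof}

The next lemma says that the set $\mathcal O$ can be reached using just one backward direction, provided that this direction mixes all the modes of $J$.

\begin{lemma}
\label{th:loop}
Let $a\in\Delta_J$ with $a_j>0$ for all $j\in J$. There are $L_0\ge2$ and $g_1,\ldots,g_{L_0-1}\in\G$, each a finite and possibly empty product of factors $\exp(\tau e_j)$ with $\tau>0$, such that
\begin{equation}\label{eq:loop}
\big(\exp(-a)\,g_1\exp(-a)\cdots g_{L_0-1}\exp(-a)\big)^{-1}\in\mathcal O .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma$ be the semigroup generated by $\exp(-a)$ and the $\exp(\tau e_j)$, $\tau\ge0$. By the Lie--Trotter formula, the elements $B$ of the Lie algebra such that $\exp(\tau B)$ is in the closure of $\Sigma$ for all $\tau\ge0$ form a convex cone. This cone contains the $e_j$, hence $a$. It contains $-a$, because $\exp(-\tau a)=\exp(-a)^k\exp((k-\tau)a)$ for any integer $k\ge\tau$. It then contains $-a_je_j=-a+\sum_{i\ne j}a_ie_i$. So $\Sigma$ is dense in $\G$, and it meets the open set $\exp(a)\,\mathcal O^{-1}\exp(a)$.
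\end{proof}

\section{Rerouting modal measures}
\label{sec:rerouting}

We now make $\mu$ nearly pure on a set where its duty cycle is nearly constant, without changing its equivalence class.

\begin{proposition}
\label{th:reroute}
Let $\mu$ be generated by a bundle as in Lemma~\ref{th:local}. Let $J$, $z_0$ and $a$ be as in \S\ref{sec:closing}, and let $0<\eps<1$. There is $\kappa>0$ with the following property. Let $E\subset Z_J$ be compact and of positive measure, with $|z-z_0|\le\kappa$ and $|\bar u(z)-a|\le\kappa$ on $E$, and put $\lambda=I_E\bar\mu$. For all small $r>0$ there are $R,A\in\PositiveMeasures(K)^m$, carried by an $O(r)$-neighborhood of $E$, such that:
\begin{itemize}
\item[(i)] $\mu-R+A$ is $h$-equivalent to $\mu$;
\item[(ii)] $\mu-R$ is generated by the given bundle with smaller non-negative weights, and $A$ is tame and absolutely continuous;
\item[(iii)] for some pure $P$ with $\sum_jP_j=\lambda$,
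\begin{align*}
\|P-I_E\mu\|&\le2\int(1-|\bar u|^2)\,\diff\lambda+3\eps\|\lambda\|,\\
\|(A-R)-(P-I_E\mu)\|&\le5\eps\|\lambda\| .
\end{align*}
\end{itemize}
\end{proposition}

\begin{proof}
The statement is homogeneous in $\mu$, so we assume $\|\lambda\|=1$. Note that $\lambda$ is absolutely continuous.

\medskip\noindent\emph{Step 1: constants.} Take $\mathcal O,U$ from Lemma~\ref{th:closing} and $L_0,g_i$ from Lemma~\ref{th:loop}. Fix an integer $L\ge L_0/\eps$, and put $g_i=\exp(a)$ for $L_0\le i<L$. The new factors cancel in pairs, so
\begin{equation}\label{eq:longloop}
\big(\exp(-a)\,g_1\exp(-a)\cdots g_{L-1}\exp(-a)\big)^{-1}\in\mathcal O .
\end{equation}
Call a control $w:[0,1]\to\Delta_J$ \emph{good} if $|\int_0^s(w-a)|\le4\kappa$ for all $s\in[0,1]$. Choose $\kappa\le\eps$ so small that $U$ contains the closed ball of radius $\kappa$ around $z_0$, and that \eqref{eq:longloop} remains true when each $\exp(-a)$ is replaced by some $S(-w)$ and each $g_i$, $i\ge L_0$, by some $S(w)$, with arbitrary good controls $w$. This is possible by continuity of the signature. Then fix an integer $M$ with
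\begin{equation}\label{eq:M}
\frac2M\le\kappa,\qquad\frac{3L}{\kappa\sqrt M}\le\frac\eps2 .
\end{equation}
From now on only $r$ varies. We put $\delta=r/M$, and $o(1)$ refers to $r\to0$.

\medskip\noindent\emph{Step 2: backward steps.} A \emph{piece} is a pair $(\theta,t)$ such that the arc $\theta$ is defined on $[t-\delta,t]$, its control lies in $\Delta_J$ a.e. there, and both its start $\gamma(t-\delta)$ and its end $\gamma(t)$ are in $E$. On the set of pieces, define
\[
\omega_\delta=\min_{[t-\delta,t]}\omega,\qquad\diff\pi=\omega_\delta\,\diff t\,\diff\Pi,\qquad b=\frac1\delta\int_{t-\delta}^tu .
\]
The images of $\pi$ under the start and end maps are both at most $\lambda$. Moreover
\begin{equation}\label{eq:pieces}
\|\pi\|=1-o(1),\qquad\int|b-u(t)|\,\diff\pi=o(1).
\end{equation}
Indeed, on each arc $\omega_\delta\to\omega$ at interior times, while $I_E(\gamma(t-\delta))\to I_E(\gamma(t))$ and $b\to u$ in $L^1$. By Lemma~\ref{th:local}, the condition on the control holds for small $\delta$ at almost every $(\theta,t)$ with $\gamma(t)\in E$. Dominated convergence with respect to the probability measure $I_E(\gamma)\,\omega\,\diff t\,\diff\Pi$ gives \eqref{eq:pieces}.

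Disintegrate $\pi=\int k(z,\cdot)\,\diff\lambda(z)$, where $k(z,\cdot)$ is a measure of mass at most one on the pieces ending at $z$. Let $\hat b(z)=\int b\,\diff k(z,\cdot)$. The end map sends $b\,\pi$ to $\hat b\lambda$, and it sends $u\,I_E(\gamma)\,\omega\,\diff t\,\diff\Pi$ to $\bar u\lambda$. So \eqref{eq:pieces} yields
\begin{equation}\label{eq:mean}
\int|\hat b-\bar u|\,\diff\lambda=o(1).
\end{equation}

A \emph{backward step} from $z$ draws a piece from $k(z,\cdot)$ and moves to its start. With the missing probability, the process is killed. Suppose that the sub-probability law of $z$ is at most $\lambda$. Then the piece has law at most $\pi$, the new position has law at most $\lambda$, and the killing probability is at most $1-\|\pi\|=o(1)$.

\medskip\noindent\emph{Step 3: forward steps.} Let $\sigma_r:\R\to J$ be a $\delta$-periodic signal which spends one interval of length $a_j\delta$ in mode $j$ in each period. For $i<L_0$, let $\Gamma_i(z)$ be the point reached from $z$ by the flows of the $F_j$ prescribed by $g_i$, with durations multiplied by $r$. For $i\ge L_0$, let $\Gamma_i(z)$ be the point reached from $z=(t,x)$ by following $\sigma_r$ on $[t,t+r]$. By \eqref{eq:M}, the rescaled control $s\mapsto e_{\sigma_r(t+rs)}$ is good for every $t$.

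Each $\Gamma_i$ shifts time by a constant of order $r$. On each time slice, it is a diffeomorphism which tends to the identity in ${\mathcal C}^1$, uniformly in $t$. Approximating the density of $\lambda$ in $L^1$ by continuous functions, we get
\begin{equation}\label{eq:translation}
\|(\Gamma_i)_\#\lambda-\lambda\|=o(1).
\end{equation}
The same holds, uniformly, for the maps that follow $\sigma_r$ during a time between $0$ and $r$.

The $i$-th \emph{forward step} moves from $z$ to $\Gamma_i(z)$. The process survives with probability equal to the value at $\Gamma_i(z)$ of the density of $\min(\lambda,(\Gamma_i)_\#\lambda)$ with respect to $(\Gamma_i)_\#\lambda$. If the law of $z$ is at most $\lambda$, then so is the new law, and the killing probability is $o(1)$ by \eqref{eq:translation}.

\medskip\noindent\emph{Step 4: the random chain.} Call $M$ consecutive backward steps a \emph{block}. Draw $z^{\rm in}$ from $\lambda$, and perform
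\[
\mbox{block},\ \Gamma_1,\ \mbox{block},\ \Gamma_2,\ \ldots,\ \Gamma_{L-1},\ \mbox{block}.
\]
The number of steps is fixed, so the chain is killed with probability $o(1)$. Otherwise it ends at a point $z^{\rm out}\in E$.

A block is a path of $\dot z=-r\sum_jw_jF_j(z)$ for a control $w:[0,1]\to\Delta_J$. Let $z_i$ be the position before its $i$-th step, and let $b_i$ be the mean control of the piece drawn. For $k\le M$,
\[
\int_0^{k/M}(w-a)=\frac1M\sum_{i\le k}\big(b_i-\hat b(z_i)\big)+\frac1M\sum_{i\le k}(\hat b-\bar u)(z_i)+\frac1M\sum_{i\le k}\big(\bar u(z_i)-a\big).
\]
Set $b_i=0$ if no piece is drawn, and $\hat b=0$ once the chain is killed. The terms $b_i-\hat b(z_i)$ are then martingale differences of norm at most $\sqrt2$. By Doob's $L^2$ inequality, the maximum over $k$ of the norm of the first term on the right has mean at most $3/\sqrt M$. So it exceeds $\kappa$ with probability at most $3/(\kappa\sqrt M)$. By \eqref{eq:mean}, the maximum of the second term exceeds $\kappa$ with probability $o(1)$. The third term is at most $\kappa$. Between grid points, the integral changes by at most $2/M\le\kappa$.

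We discard the chains which are killed or have a block whose control is not good. By \eqref{eq:M}, for small $r$ the remaining chains have probability
\[
\beta\ge1-\eps .
\]

\medskip\noindent\emph{Step 5: closing the chain.} Consider a remaining chain, and let $w$ be the signed control that retraces it from $z^{\rm out}$ to $z^{\rm in}$. Its $L^1$ norm is bounded independently of $r$, and $S(w)\in\mathcal O$ by Step 1. For small $r$, Lemma~\ref{th:closing} gives
\begin{equation}\label{eq:target}
(z^{\rm out},0)\ll\Phi^r_w(z^{\rm out},0)=(z^{\rm in},c).
\end{equation}
Here $c$ is the integral of $\sum_ju_jh_j$ over the $LM$ pieces, minus its integral over the $L-1$ forward arcs. We close the chain with the link of the pair \eqref{eq:target}. The link has duration $O(r)$, and the integral of $\sum_ju_jh_j$ along it equals $c$.

Define $R$ as $1/(Lr)$ times the expectation, on the event that the chain remains, of the modal occupation measures of all its pieces. Define $A$ in the same way from the forward arcs and the link. On each remaining chain, the integrals of $\sum_ju_jh_j$ over these two collections agree. Since the loop is closed, the total increments of any $v\in{\mathcal C}^1$ over them agree as well. This proves (i).

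The forward arcs and the link are tame, and their initial points have laws at most $\lambda$. So $A$ is tame, and it is absolutely continuous by Lemma~\ref{th:link}. Each of the $LM$ pieces has law at most $\pi$. The sum of these laws, divided by $Lr$, is therefore $\chi\pi/\delta$ for a Borel function $0\le\chi\le1$, which we extend by zero outside the set of pieces. Hence $\mu-R$ is generated by the original arcs with the weights
\[
\omega(\theta,t)-\frac1\delta\int_t^{t+\delta}(\chi\,\omega_\delta)(\theta,t')\,\diff t' .
\]
These are continuous in $t$. They are non-negative because $\omega_\delta(\theta,t')\le\omega(\theta,t)$ whenever $t\in[t'-\delta,t']$. This proves (ii).

\medskip\noindent\emph{Step 6: estimates.} We have $\|R\|=\beta$, and $\|A\|=\beta$ by (i) with $v=t$. As $E$ is compact, $\bar\mu$ gives mass $o(1)$ to the part of its $O(r)$-neighborhood that lies outside $E$. Since $R\le\mu$, it follows that
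\[
\|R-I_E\mu\|\le1-\beta+o(1)\le\eps+o(1).
\]

Put $P_j=I_{\{\sigma_r(t)=j\}}\lambda$, which defines a pure vector. Let $\tilde A$ be $1/r$ times the modal occupation measure of the arcs that start with law $\lambda$ and follow $\sigma_r$ during a time $r$. Then $\tilde A_j=I_{\{\sigma_r(t)=j\}}\sum_i\tilde A_i$, so $\|\tilde A-P\|=o(1)$ by Step 3. The part $A^\circ$ of $A$ due to the forward steps with $i\ge L_0$ satisfies $A^\circ\le\tilde A$, and its mass is $\beta(L-L_0)/L\ge\beta(1-\eps)$. Therefore
\[
\|A-\tilde A\|\le(\beta-\|A^\circ\|)+(1-\|A^\circ\|)\le3\eps .
\]
This gives the second inequality in (iii). Finally, $I_{\{\sigma_r=j\}}$ converges weakly-$*$ to $a_j$, so
\[
\|P-I_E\mu\|=2\int(1-\bar u_{\sigma_r(t)})\,\diff\lambda=2\int(1-a\cdot\bar u)\,\diff\lambda+o(1).
\]
As $|a-\bar u|\le\eps$ on $E$, the first inequality in (iii) follows.
\end{proof}

\section{Bang-bang principle}
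\label{sec:main}

\subsection{Feasible measures}

\begin{theorem}
\label{th:bangbang}
Let $\mu$ be feasible for \eqref{eq:LP} and satisfy Assumption~\ref{as:modes}. For every $d\in\N$ and $\eta>0$, there is a feasible $\mu'$ such that:
\begin{itemize}
\item[(i)] $\rho'_i\,\rho'_j=0$ a.e. for all $i\ne j$;
\item[(ii)] $(\mu_j')^s\le\mu_j^s$ for all $j$;
\item[(iii)] $\mu'$ and $\mu$ have the same cost, and $\mu'_j$ and $\mu_j$ have the same moments of degree at most $2d$, for all $j$;
\item[(iv)] $\|\bar\mu'-\bar\mu\|\le\eta$.
\end{itemize}
In particular, if $\mu$ is absolutely continuous, then $\mu'$ is absolutely continuous and pure.
\end{theorem}

\begin{proof}
Increase $d$ so that $\deg l_j\le2d$. Index the additional states by the pairs $(i,\alpha)$ with $z^\alpha$ of degree at most $2d$. Let component $(i,\alpha)$ of $h_j$ be $z^\alpha$ if $i=j$, and zero otherwise. Then $h$-equivalence preserves feasibility and implies (iii).

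We measure the overlap by
\[
H(\mu)=\int_K\Big(\bar\rho-\frac{|\rho|^2}{\bar\rho}\Big)\diff z=\sum_{|J|\ge2}\int_{Z_J}(1-|\bar u|^2)\,\diff\bar\mu,
\]
the first integrand being zero where $\bar\rho=0$. It vanishes exactly when the densities satisfy (i). The derivative of the integrand with respect to $\rho_j$ is $|\rho/\bar\rho-e_j|^2\in[0,2]$, so $|H(\mu)-H(\nu)|\le2\|\mu-\nu\|$.

We claim that for each $\eta_1>0$ there is a vector $\mu^1$ of non-negative measures, $h$-equivalent to $\mu$ and satisfying Assumption~\ref{as:modes}, with no larger singular parts, and such that
\begin{equation}\label{eq:step}
H(\mu^1)\le\eta_1,\qquad\|\mu^1-\mu\|\le2H(\mu)+\eta_1,\qquad\|\bar\mu^1-\bar\mu\|\le\eta_1 .
\end{equation}

Fix $\eps\in(0,1)$. For each $J$, Proposition~\ref{th:reroute} attaches a neighborhood of size $\kappa$ to every pair $(z_0,a)$, where $z_0$ is a regular interior point and $a$ is in the relative interior of $\Delta_J$. Countably many of these neighborhoods cover all such pairs, and $(z,\bar u(z))$ is such a pair for almost every $z\in Z_J$. By inner regularity, there are finitely many disjoint compact sets $E^i$, each satisfying the hypotheses of the proposition, which cover the union of the $Z_J$ up to $\bar\mu$-measure $\eps$.

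For small $r$, the corresponding rerouting takes place in disjoint neighborhoods, so it can be done for all $i$ at once. Put
\[
\mu^1=\mu+\sum_i(A^i-R^i),\qquad\nu=\mu+\sum_i(P^i-I_{E^i}\mu).
\]
By items (i) and (ii) of the proposition, $\mu^1$ is non-negative and $h$-equivalent to $\mu$, its singular parts are no larger, and it is tame if $\mu$ is. We have $\bar\nu=\bar\mu$ and $H(\nu)\le\eps$. By item (iii),
\[
\|\nu-\mu\|\le2H(\mu)+3\eps T,\qquad\|\mu^1-\nu\|\le5\eps T .
\]
For small $\eps$ this gives \eqref{eq:step}.

Apply the claim repeatedly with $\eta_k=2^{-k}\eta$, $k\ge1$. The resulting sequence satisfies $\|\mu^{k+1}-\mu^k\|\le2\eta_k+\eta_{k+1}$, so it converges in total variation to some $\mu'$. Equivalence, non-negativity and the bound on the singular parts pass to the limit. Moreover $H(\mu')=0$ and $\|\bar\mu'-\bar\mu\|\le\sum_k\eta_k=\eta$.
\end{proof}

Thus, under Assumption~\ref{as:modes}, an absolutely continuous solution of the LP cannot be told apart from a switching feedback by the variables of any given LMI relaxation. If such a solution is optimal, the value $p^*$ is attained by a switching feedback. The next corollary has hypotheses that can be read directly from a relaxed control.

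\begin{corollary}
\label{th:feedback}
Let $\xi_0$ be absolutely continuous. Let $u(t,x)\in\Delta$ be a Borel relaxed feedback, uniformly Lipschitz in $x$, which steers $\xi_0$ to $\xi_T$ within $X$. Suppose that $m=2$, or that all $u_j$ are positive, or that $u$ is a piecewise analytic function of time alone. Then a switching feedback steers $\xi_0$ exactly to $\xi_T$ within $X$, with exactly the same expected cost.
\end{corollary}

\begin{proof}
The flow of $u$ is bi-Lipschitz, so its modal measures are absolutely continuous. In the last two cases its arcs are tame. Apply Theorem~\ref{th:bangbang} and Lemma~\ref{th:superposition}.
\end{proof}

\begin{remark}
For $m=2$, consider the triples formed by $\xi_0$, $\xi_T$ and the modal moments of degree at most $2d$. By Theorem~\ref{th:bangbang}, those realized by switching feedbacks with absolutely continuous occupation measures form a convex set. This is an analogue of Lyapunov's theorem in which two of the coordinates are infinite-dimensional.
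\end{remark}

\subsection{Optimal measures}

The freedom in the choice of the link can also be used to lower the cost. In this subsection we take $N=1$ and $G_j=(F_j,l_j)$.

\begin{definition}[Nondegenerate pair]
Two modes $i,j$ form a nondegenerate pair if, at almost every $z$, the vector $\partial/\partial c$ lies in the span of $G_i$, $G_j$ and their iterated brackets.
\end{definition}

This compares the generic ranks of the brackets of $G_i,G_j$ and of those of $F_i,F_j$. If it fails, the two ranks are equal, and Frobenius' theorem gives near almost every point a smooth $v$ with $l_i=F_iv$ and $l_j=F_jv$. The cost of using these two modes is then locally a total derivative.

\begin{theorem}
\label{th:optimal}
Let $\mu$ be optimal for \eqref{eq:LP} and satisfy Assumption~\ref{as:modes}. Then $\rho_i\,\rho_j=0$ a.e. for every nondegenerate pair $i,j$. In other words, chattering between these two modes is confined to a Lebesgue null subset of $K$.
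\end{theorem}

\begin{proof}
Otherwise $Z_J$ has positive measure for some $J\supset\{i,j\}$. As in the proof of Theorem~\ref{th:bangbang}, we find $z_0$, $a$ and $E$ to which Proposition~\ref{th:reroute} applies with $\eps=1/2$. In the chart $V$, the vector $\partial/\partial c$ belongs to $\mathcal D$ almost everywhere, hence everywhere by continuity. A small change of $c$ therefore does not leave the slice.

Since $\ll$ is open along slices, \eqref{eq:target} implies that $(z^{\rm out},0)\ll(z^{\rm in},c-1/k)$ for some positive integer $k$. Take the least such $k$, which is a Borel function of the chain, and use the link of this pair in Step 5. The loop is still closed in $K$, so $\mu-R+A$ is feasible. On every remaining chain, the added arcs now cost strictly less than the removed pieces. As $\beta>0$, this contradicts optimality.
\end{proof}

If the dual LP had a smooth optimal solution, Theorem~\ref{th:optimal} would follow by differentiating the complementarity conditions at density points of the overlap. With state constraints and a prescribed terminal distribution, dual attainment is not guaranteed, and the proof above does not use it.

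\begin{corollary}
Let $m=2$, let the pair of modes be nondegenerate, and let \eqref{eq:LP} be feasible. There is one Borel feedback $\sigma^*$ such that every optimal solution has $\rho_j=0$ a.e. on $\{\sigma^*\ne j\}$, for $j=1,2$.
\end{corollary}

\begin{proof}
Choose a sequence of optimal solutions that maximizes, for both $j$, the Lebesgue measure of the union of the sets $\{\rho_j>0\}$. A countable convex combination with positive coefficients is optimal. Its sets $\{\rho_j>0\}$ contain those of any optimal solution up to null sets, and they are disjoint up to a null set by Theorem~\ref{th:optimal}.
\end{proof}

\section{Extensions}
\label{sec:extensions}

\subsection{Free terminal state and additional constraints}

The rerouting leaves $\xi_0$ and $\xi_T$ unchanged. Both theorems therefore apply when these distributions are decision variables with costs of their own. Finitely many polynomial integral constraints are preserved in Theorem~\ref{th:bangbang} by taking $d$ large enough.

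Both theorems also hold when each $\mu_j$ is constrained to a compact semi-algebraic set $K_j\subset K$, as in \cite[\S5.2]{CDH}. Almost every point of $Z_J$ is then interior to $\bigcap_{j\in J}K_j$. It suffices to choose $z_0$ and $V$ there, since the added arcs use only the modes of $J$.

\subsection{Analytic data}

The proofs only need the regular points of the lifted system to have full measure. They therefore remain valid for data that are real analytic in a connected neighborhood of $K$. For Theorem~\ref{th:bangbang}, one adds the cost to the list of additional states. Smooth data are not enough, see \S\ref{sec:smooth}.

\subsection{Open cases}

For $m\ge3$, we have not settled the case of measures that are not tame. A typical difficulty is an arc which mixes two modes on a Cantor set of times of positive measure, and uses a third mode in the gaps. Its short pieces do not stay in $\Delta_J$, and Lemma~\ref{th:closing} cannot absorb the discrepancy.

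The feedback of Theorem~\ref{th:bangbang} is only Borel. We do not bound the number of switches along its trajectories, and we do not claim uniqueness of the solutions of \eqref{eq:closedloop}.

\section{Examples}
\label{sec:examples}

All three examples have two modes, with velocities $-1$ and $+1$ in the first coordinate.

\subsection{Rigid arcs}

Consider the system of Engel type, whose rigid curves are classical \cite{Bryant},
\[
\dot x_1=\pm1,\qquad\dot x_2=x_1,\qquad\dot x_3=x_1^2 .
\]
The relaxed control $u=(\frac12,\frac12)$ sends an initial state $y$ to $\Theta(y)=(y_1,\,y_2+Ty_1,\,y_3+Ty_1^2)$. Every arc from $y$ to $\Theta(y)$ satisfies
\[
\int_0^T(x_1(t)-y_1)^2\,\diff t=Ty_1^2-2y_1\cdot Ty_1+Ty_1^2=0 .
\]
So $x_1$ is constant, and there is no $y$ that a switching signal can steer to $\Theta(y)$.

Now let $\xi_0$ be any absolutely continuous law with compact support, and let $X$ be a large ball. By Corollary~\ref{th:feedback}, a switching feedback steers $\xi_0$ exactly to $\Theta_\#\xi_0$, with the same expected value of a prescribed polynomial cost. Almost every trajectory must change its destination in the process. In particular, Theorem~\ref{th:bangbang} cannot be strengthened to preserve the joint law of the two endpoints.

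\subsection{Chattering on a sliding surface}

The following is a distributed variant of the chattering example of \cite[\S6.1]{CDH}. Take $\dot x=\pm1$, $l_1=l_2=x^2$, $T=1$ and $X=[-1,1]$, and let $\xi_0=\xi_T$ be uniform on $[-\frac12,\frac12]$. Every relaxed arc obeys
\[
|x(t)|\ge\max\{|x(0)|-t,\ |x(1)|-(1-t),\ 0\}.
\]
Its cost is thus at least $(|x(0)|^3+|x(1)|^3)/3$. Equality holds exactly for the arc that goes to the origin at full speed, stays there, and leaves at the last moment. Hence $p^*=1/48$, and by Lemma~\ref{th:superposition} every optimal solution puts mass $1/2$ on the line $x=0$, with equal duty cycles.

No optimal solution is pure, although both boundary distributions have densities. Singular overlap therefore cannot be removed in general. Here $[G_1,G_2]=-4x\,\partial/\partial c$, so the pair is nondegenerate, and the overlap lies on a null set as Theorem~\ref{th:optimal} predicts.

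\subsection{Smooth vector fields}
\label{sec:smooth}

Let $C\subset[0,1]$ be compact, nowhere dense and of positive length. Let $\varphi\ge0$ be a ${\mathcal C}^\infty$ function whose zero set is $C$, and consider
\[
\dot x_1=\pm1,\qquad\dot x_2=\varphi(x_1)
\]
in a large ball $X$. Let $\xi_0=\xi_T$ be uniform on $C\times[0,1]$. The measures $\mu_1=\mu_2=\frac12\,\xi_0(\diff x)\diff t$ are feasible and have bounded densities.

For any feasible $\mu'$, the test function $v=x_2$ gives $\langle\varphi,\bar\mu'\rangle=0$. Almost every arc in Lemma~\ref{th:superposition} then has $x_1(t)\in C$ for all $t$. As $C$ contains no interval, $x_1$ is constant and the duty cycle is $(\frac12,\frac12)$. No feasible point is pure, so Theorem~\ref{th:bangbang} is false for smooth data.

\end{document}
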